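# THE COST OF FINDING A DUAL CERTIFICATE FOR A ROBUST BI-LEVEL PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a robust bi-level problem with $n$ leader variables and $m$ follower variables, all bounded. The leader's data are convex and known. The follower's objective is fully convex, Lipschitz, and accessible only through a first-order oracle. We construct a Mond-Weir type dual with no gap and no qualification on the value function constraint. The size $N$ of the smallest dual solution proving a given lower bound equals the least number of oracle calls from which that bound can be deduced. Our main result determines the cost of finding such a proof. For fixed $n$, a deterministic algorithm uses $O(mN^{\lceil n/2\rceil}\log^{n+3}(2m/\delta))$ calls on every instance. It either proves the bound or finds a point that violates it and is $\delta$-optimal for the follower. The exponent $\lceil n/2\rceil$ cannot be lowered, even for randomized algorithms, polyhedral data and $O(n^2)$ follower variables. Hence a certification method that is optimal on every instance, up to factors polynomial in $m$ and $\log(1/\delta)$, exists exactly when $n\le 2$.

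**Mathematics Subject Classification.** 49N15, 90C17, 90C26, 90C46, 90C60.

**Keywords.** Robust counterpart, Global optimality conditions, Mond-Weir dual, Oracle complexity, Instance optimality.

## Introduction

In a bi-level programming problem (BLPP), a leader optimizes over the optimal reactions of a follower. The feasible set is usually non-convex even when all the data are convex. Necessary conditions obtained from the optimal value reformulation [7, 11] identify candidate solutions. To accept a candidate one needs a lower bound on the optimal value, and supplying such bounds is the purpose of a dual problem.

Saini, Kailey and Ahmad [15] studied the model
$$
\min_{x,y}\ F_U(x,y)\quad\text{s.t.}\quad G_i(x,\nu_i)\le 0\ \ \forall \nu_i\in\Omega_i,\ i\in I,\qquad y\in\Upsilon(x),
$$
where $\Upsilon(x)$ is the solution set of a fully (that is, jointly) convex lower-level problem with objective $F_L$ and value function $\varphi$. They derived necessary conditions under an Abadie type qualification and formulated a Mond-Weir dual. Its weak duality theorem assumes a quasiconvexity property of $F_L-\varphi$, and without this assumption the dual need not give a lower bound (Example 3.4). They proposed sufficient conditions and efficient algorithms based on duality as the next problems.

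Convergent global methods for BLPPs have long been available [13, 17]. Uniform efficiency cannot be expected, since linear BLPPs are NP-hard with a single leader variable [16]. We therefore ask for efficiency relative to the instance: *if a lower bound has a short proof, can a proof be found quickly?*

For convex minimization, cutting plane methods find such proofs [14]. Bachoc *et al.* [2] obtained nearly matching instance-wise bounds for certified Lipschitz optimization. Instance-wise results are also known for approximating convex curves [6] and for classifying points against a convex body in low dimensions [10]. We know of no such result for BLPPs.

We answer the question for the above model with a convex leader objective, counting first-order calls to the follower's objective. Suppose the shortest proof uses $N$ calls.

- About $N^{\lceil n/2\rceil}$ calls suffice to find a proof, up to a lower-level tolerance that enters only logarithmically (Theorem 5.3). The number of follower variables enters almost linearly.
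- No algorithm achieves a smaller exponent (Theorem 6.2).

The absence of a duality gap is elementary and follows the reverse convex viewpoint of [17]. The contribution lies in the two complexity theorems. The algorithm uses a version of Macbeath regions [1, 9], and its analysis is close in spirit to the relation between polytopal approximation and Hilbert geometry found by Vernicos and Walsh [18]. The lower bound combines cyclic polytopes with point-hyperplane configurations of the kind used in [4] and a quadratic lifting used in [8].

Section 1 collects the tools, and Section 2 describes the model. Section 3 gives the optimality condition, and Section 4 gives the dual. Sections 5 and 6 prove the upper and lower bounds. Sections 7 and 8 contain conclusions and open questions.

## 1. Preliminaries

Throughout, $n,m\ge1$ and
$$k=\lceil n/2\rceil .$$
The letters $C,c$ denote positive constants that depend only on $n$ and may change from line to line. We use three published results.

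**Center of gravity method** [5, Theorem 2.1]. Let a convex function have oscillation at most $B$ on a $d$-dimensional compact convex set. After $r$ evaluations of its value and a subgradient, the best point visited by this deterministic method is within $B(1-1/e)^{r/d}$ of the minimum.

**Upper bound theorem** [12], [19, Section 8.4]. The boundary of a full-dimensional polytope in $\mathbb R^{n+1}$ with $V$ vertices has a triangulation with at most $CV^k$ simplices. This form is obtained by first pulling the vertices.

**Net theorem** [3]. Take a probability measure on $\mathbb R^d$ and $0<\epsilon\le1$. Any set of full measure contains $O((d/\epsilon)\log(2/\epsilon))$ points that together meet every union of two open half-spaces of measure at least $\epsilon$.

For a convex function $\varphi:\mathbb R^n\to\mathbb R$ and $h>0$, put
$$
\Phi(x,u)=\varphi(x+u)+\varphi(x-u)-2\varphi(x),\qquad
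R_h(x)=\{u\in[-1,1]^n:\Phi(x,u)\le h\}.
$$
The set $R_h(x)$ is a symmetric convex body, and $\theta R_h(x)\subseteq R_{\theta h}(x)$ for $0<\theta\le1$. The next lemma is the usual overlap property of Macbeath regions.

**Lemma 1.1.** *If $x'\in x+\frac12R_h(x)$, then $\frac14R_h(x)\subseteq R_h(x')\subseteq 2R_h(x)$.*

*Proof.* Subtracting an affine function, assume $\varphi\ge0=\varphi(x)$. Then $\varphi\le h$ on $x+R_h(x)$. Write $x'=x+w/2$ with $w\in R_h(x)$.

If $u\in R_h(x)$, then $x'\pm u/2\in x+R_h(x)$. Hence $\Phi(x',u/2)\le2h$, and so $\Phi(x',u/4)\le h$.

If $u\in R_h(x')$, use $x\pm\frac23u=\frac23(x'\pm u)+\frac13(x-w)$ and $2\varphi(x')\le\varphi(x+w)$. These give
$$
\Phi(x,\tfrac23u)\le\tfrac23\big(h+\varphi(x+w)+\varphi(x-w)\big)\le\tfrac43h .
$$
Hence $\Phi(x,u/2)\le h$. □

## 2. Non-smooth robust bi-level model

Write $z=(x,y)$ and put
$$Y=[-1,1]^m,\qquad H=[-1,1]^n\times Y,\qquad D=[-2,2]^n\times Y.$$
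Let $F_U:\mathbb R^{n+m}\to\mathbb R$ be convex. For $i$ in a finite set $I$, let $\Omega_i$ be a nonempty compact convex subset of a Euclidean space. Let $G_i:\mathbb R^n\times\Omega_i\to\mathbb R$ be continuous, convex in $x$ and concave in $\nu_i$. Set
$$
\Psi_i(x)=\max_{\nu_i\in\Omega_i}G_i(x,\nu_i),\qquad X=\{x\in[-1,1]^n:\Psi_i(x)\le0,\ i\in I\},
$$
and assume $X\ne\emptyset$.

Let $\mathcal F$ be the class of convex functions $f:\mathbb R^{n+m}\to\mathbb R$ with $\partial f(z)\subseteq[-1,1]^{n+m}$ for all $z\in D$. For $f\in\mathcal F$, the value function $\varphi(x)=\min_{y\in Y}f(x,y)$ is convex, and it is 1-Lipschitz for $\|\cdot\|_1$ on $[-2,2]^n$. The optimal value reformulation of the robust counterpart is
$$
\text{(RBPP)}\qquad v^*=\min\{F_U(z):\ z\in X\times Y,\ f(z)\le\varphi(x)\}.
$$

**Remark 2.1.** A follower with finite, jointly convex objective $F_L$ and constraints $g_j\le0$, $y\in Y$, has this form if Slater's condition holds at every $x\in X$. Let $g=\max_jg_j$. By compactness, $\min_Yg(x,\cdot)\le-\beta<0$ on $X$. Take $\kappa>\operatorname{osc}_H(F_L)/\beta$.

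An infeasible $y$ becomes feasible when it moves the fraction $g/(g+\beta)$ of the way to a minimizer of $g(x,\cdot)$ on $Y$. This raises $F_L$ by less than $\kappa g$. Thus $F_L+\kappa\max\{g,0\}$ has the same reactions on $X$, and a positive multiple of it belongs to $\mathcal F$. The oracle below then refers to this single function.

For $v\in\mathbb R$, define the level set and its *margin* by
$$
K_v=\{z\in X\times Y:F_U(z)\le v\},\qquad \gamma(v)=\min_{z\in K_v}\big(f(z)-\varphi(x)\big),
$$
where $\min\emptyset=+\infty$. By compactness, $\gamma(v)>0$ if and only if $v<v^*$.

The leader's data are known. The function $f$ is accessed through an *oracle*, which assigns to each $z_l\in D$ a *record* $(z_l,f_l,\xi_l)$ with $f_l=f(z_l)$ and $\xi_l\in\partial f(z_l)$. The oracle is part of the instance, and only oracle calls are counted. Oracles and algorithms are assumed to be Borel measurable.

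**Definition 2.2.** A *tester* receives the leader's data, a level $v$ and a tolerance $\delta\in(0,1]$. For every $f\in\mathcal F$ and every oracle, it must reject if $v\ge v^*$ and accept if $\gamma(v)>\delta$. A randomized tester may err with probability at most $1/3$.

For a feasible point $\hat z$, correct acceptance at the level $v=F_U(\hat z)-\varepsilon$ shows that $\hat z$ is globally $\varepsilon$-optimal.

## 3. Necessary and sufficient condition

A *bundle* $Z$ is a nonempty finite set of records. Each record gives a *cut* $a_l(z)=f_l+\langle\xi_l,z-z_l\rangle$. Let $\mathcal A$ be the set of affine functions $\ell$ on $\mathbb R^n$ with $\|\nabla\ell\|_\infty\le1$. Define
$$
\check f_Z=\max_l a_l,\qquad
\hat\varphi_Z(x)=\max\{\ell(x):\ \ell\in\mathcal A,\ \ell(x_l)\le f_l\ \text{for all } l\}. \tag{1}
$$
Then $\check f_Z\le f$. Also $\hat\varphi_Z\ge\varphi$ on $[-1,1]^n$, because a supporting affine function of $\varphi$ at such a point is admissible in (1).

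**Definition 3.1.** A bundle $Z$ is a *certificate* for $v$ if $\check f_Z(z)>\hat\varphi_Z(x)$ for all $z\in K_v$. The least size of a certificate is denoted by $N(v)$.

**Theorem 3.2 (Necessary and Sufficient Condition).** *A certificate for $v$ exists if and only if $v<v^*$. Thus a feasible $\hat z$ is a global solution of (RBPP) if and only if every $v<F_U(\hat z)$ has a certificate.*

*Proof.* A certificate gives $f>\varphi$ on $K_v$, so $v<v^*$.

Conversely, let $v<v^*$ and $0<4\eta<\gamma(v)$. Take the records at a finite $\eta$-net of $H$ for $\|\cdot\|_1$. On $H$ we then have $\check f_Z\ge f-2\eta$ and $\hat\varphi_Z\le\varphi+2\eta$. Hence $Z$ is a certificate. □

No other way of reasoning from first-order information gives substantially shorter proofs.

**Theorem 3.3 (Completeness).** *Let $K_v\ne\emptyset$ and $\gamma(v)>\delta$.*

1. *On this instance every deterministic tester makes at least $N(v)$ calls, and some deterministic tester makes exactly $N(v)$.*
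2. *If a randomized tester makes $q$ calls in expectation on this instance, then $N(v)\le Cmq\log(2+q)$.*

*Proof.* Say that a record *refutes* a pair $(z,\ell)\in K_v\times\mathcal A$ if
$$a_l(z)>\ell(x)\quad\text{or}\quad f_l<\ell(x_l). \tag{2}$$
By (1), a bundle is a certificate exactly when every pair is refuted by one of its records.

Fix a pair $(z,\ell)$. Let $f'$ be the supremum of $\ell$, viewed as a function on $\mathbb R^{n+m}$, and of the cuts of all the oracle's records that do not refute the pair. Then $f'\in\mathcal F$, and each of these records is valid for $f'$. Choose an oracle for $f'$ that returns them. Since $f'(z)=\ell(x)\le f'(x,\cdot)$, the point $z$ is feasible for the follower $f'$. A tester must therefore reject $f'$.

The runs on $f$ and $f'$ coincide until the run on $f$ meets a refuting record. So a deterministic tester meets one for every pair, and its records form a certificate.

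For attainment, consider the tester that first queries the points of a smallest certificate for this instance, and accepts if the answers form a certificate. Otherwise it queries a $\delta/4$-net of $H$ and accepts exactly when that gives a certificate. It is a valid tester by the proof of Theorem 3.2. This proves the first assertion.

A randomized tester meets a refuting record with probability at least $1/3$, for every pair. Its expected counting measure on records has mass $q$ and gives mass at least $1/3$ to each set (2). In the coordinates $(x_l,f_l,\xi_l,a_l(0))$, this set is a union of two open half-spaces. The net theorem with $\epsilon=1/(3q)$ gives the second assertion. □

### 3.1. Application of the condition

**Example 3.4.** Let $n=m=1$ and
$$
F_U=\tfrac x2-y,\qquad G_1(x,\nu)=\nu x-\tfrac12,\ \ \nu\in[-1,1],\qquad f=\tfrac12\max\{y,\,2|x|-y\}.
$$
Then $X=[-\frac12,\frac12]$. On $X$ the reaction is $y=|x|$, and $\varphi(x)=|x|/2$. The points $(\frac12,\frac12)$ and $(-\frac12,\frac12)$ are local solutions with values $-\frac14$ and $-\frac34$.

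The first point is feasible for the dual in [15], since
$$(\tfrac12,-1)+\tfrac12(1,0)+2\big((0,\tfrac12)-(\tfrac12,0)\big)=0.$$
The value of that dual therefore exceeds $v^*$.

The records at $(\pm\frac12,\frac12)$ and $(0,1)$ give $\hat\varphi_Z\le\frac14$ on $X$ and $\check f_Z\ge y/2$. If $v<-\frac34$, then $y>\frac12$ on $K_v$. So these three records prove that $(-\frac12,\frac12)$ is a global solution.

## 4. Robust bi-level Mond-Weir dual

The functions admissible in (1) form a pointed polyhedron. Let $\mathcal P(Z)$ be its finite set of vertices, so that $\hat\varphi_Z=\max_{\ell\in\mathcal P(Z)}\ell$. Write $N_H$ for the normal cone of $H$.

**(RBMWD)** Maximize $v$ over numbers $v$ and bundles $Z$, subject to the following condition. For each $\ell\in\mathcal P(Z)$ there are a point $w=(w_x,w_y)\in H$, scenarios $\nu_i\in\Omega_i$, and nonnegative multipliers $\tau,\alpha_i,\beta_l$ with sum one, such that
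$$
\begin{aligned}
&0\in\tau\,\partial F_U(w)+\sum_i\alpha_i\,\partial_xG_i(w_x,\nu_i)\times\{0\}+\sum_l\beta_l\big(\xi_l-(\nabla\ell,0)\big)+N_H(w),\\
&F_U(w)>v\ \text{ if }\tau>0,\qquad G_i(w_x,\nu_i)>0\ \text{ if }\alpha_i>0,\qquad a_l(w)>\ell(w_x)\ \text{ if }\beta_l>0 .
\end{aligned}
$$

The *size* of a dual solution is $|Z|$, since the other variables can be found without oracle calls. The vectors $\xi_l-(\nabla\ell,0)$ take the place of $\partial F_L-\partial\varphi\times\{0\}$ in [15].

**Theorem 4.1 (Weak Duality).** *If $(v,Z)$ is feasible for (RBMWD), then $Z$ is a certificate for $v$. In particular, $v<v^*$.*

*Proof.* For $\ell\in\mathcal P(Z)$, the convex function
$$\tau(F_U-v)+\sum_i\alpha_iG_i(\cdot,\nu_i)+\sum_l\beta_l(a_l-\ell)$$
attains its minimum over $H$ at $w$, where it is positive. On $K_v$ the first two terms are nonpositive. Hence $\check f_Z>\ell$ on $K_v$. □

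**Theorem 4.2 (Strong Duality).** *If $Z$ is a certificate for $v$, then $(v,Z)$ is feasible for (RBMWD). Thus the supremum of (RBMWD) is $v^*$, and for $v<v^*$ the smallest dual solution of value $v$ has size $N(v)$.*

*Proof.* For $\ell\in\mathcal P(Z)$, the maximum of the functions $F_U-v$, $\Psi_i$ and $a_l-\ell$ is positive on $H$. Let $w$ minimize it over $H$. The subdifferential rule for a maximum gives multipliers supported on the active functions, all of which are positive at $w$.

It remains to represent each $\zeta\in\partial\Psi_i(w_x)$ by a single scenario. The point $w_x$ minimizes $\Psi_i-\langle\zeta,\cdot\rangle$. By the minimax theorem, some $\nu_i\in\Omega_i$ satisfies
$$G_i(x,\nu_i)\ge\Psi_i(w_x)+\langle\zeta,x-w_x\rangle\quad\text{for all }x.$$
Hence $G_i(w_x,\nu_i)=\Psi_i(w_x)$ and $\zeta\in\partial_xG_i(w_x,\nu_i)$. The last assertions follow from Theorems 3.2 and 4.1. □

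## 5. Finding a dual solution

We first describe two subroutines.

**Lemma 5.1.** *Let $E\subseteq D$ be a known nonempty compact convex set. Let $\ell$ be a known affine function with oscillation at most $C$ on $E$, and let $0<\eta\le1$. With at most $Cm\log(2m/\eta)$ calls at points of $E$, one obtains a bundle $Z$ such that*
$$\min_l\,(f-\ell)(z_l)\le\min_E(\check f_Z-\ell)+\eta .$$

*Proof.* Run the center of gravity method on $f-\ell$ in the affine hull of $E$. The same records are valid for $\check f_Z$, so its error bound also applies to $\check f_Z-\ell$. This function has oscillation at most $Cm$ on $E$. □

With $E=\{x\}\times Y$ and $\ell=0$, we obtain a record at some $(x,y)$ whose value $\tilde\varphi(x)$ lies in $[\varphi(x),\varphi(x)+\eta]$. We call this an *evaluation with accuracy $\eta$*.

**Lemma 5.2.** *Let $x\in[-1,1]^n$ and $0<h\le1$. With at most $Cm\log^2(2m/h)$ calls, one finds a simplex $\Delta_h(x)$ such that*
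$$
x+\tfrac1{16n^3}R_h(x)\subseteq\Delta_h(x)\subseteq x+\tfrac12R_{2h}(x). \tag{3}
$$

*Proof.* Use evaluations with accuracy $h/4$. Accept a vector $u$ if $u\in[-1,1]^n$ and
$$\tilde\varphi(x+u)+\tilde\varphi(x-u)-2\tilde\varphi(x)\le 3h/2.$$
Every vector of $R_h(x)$ is accepted, and every accepted vector lies in $R_{2h}(x)$.

Start with the basis $u_i=he_i/2$, which lies in $R_h(x)$ by the Lipschitz bound. Test the finitely many vectors $\sum_i t_iu_i$ with $t\in\frac1{2n}\mathbb Z^n$ and $3\le\|t\|_\infty\le5$. If one is accepted, let it replace some $u_i$ with $|t_i|\ge3$, and repeat. The absolute determinant of the basis starts at $(h/2)^n$, at least triples in each replacement, and never exceeds $n!$. So there are at most $C\log(2/h)$ rounds.

Let $B=\operatorname{conv}\{\pm u_i\}\subseteq R_{2h}(x)$ for the final basis. Suppose $\sum b_iu_i\in R_h(x)$ with $\|b\|_\infty=8$. Round $b/2$ to a point $t\in\frac1{2n}\mathbb Z^n$ with $\|t-b/2\|_1\le\frac14$. Then
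$$\sum_i t_iu_i\in\tfrac12R_h(x)+\tfrac14B\subseteq R_h(x),$$
so this vector would have been accepted, a contradiction. Hence $R_h(x)\subseteq8nB$.

Put $u_0=-\sum_{i=1}^nu_i$ and $\Delta_h(x)=x+\frac1{2n}\operatorname{conv}\{u_0,\dots,u_n\}$. Since $\frac1nB\subseteq\operatorname{conv}\{u_0,\dots,u_n\}\subseteq nB$, we obtain (3). □

We call $\Delta=\Delta_h(x)$ a *cell* of scale $h$ with center $x$.

**Testing a cell.** Evaluate $\varphi$ with accuracy $h$ at the vertices of $\Delta$, and let $\ell_\Delta$ be the affine interpolant of these values. By (3), $\varphi$ exceeds a supporting affine function at $x$ by at most $h$ on $\Delta$. Therefore
$$
\varphi\le\ell_\Delta\le\varphi+2h\quad\text{on }\Delta. \tag{4}
$$
Also $\hat\varphi_Z\le\ell_\Delta$ on $\Delta$ for every bundle $Z$ containing the vertex records.

Let $E=K_v\cap(\Delta\times Y)$. If $E$ is empty, call the cell *settled*. Otherwise apply Lemma 5.1 to $E$ and $\ell_\Delta$ with $\eta=h$. Call the cell settled if the resulting bundle satisfies $\check f_Z>\ell_\Delta$ on $E$.

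For an unsettled cell, Lemma 5.1 and (4) provide a queried point $z'$, called its *witness*, with
$$
z'\in K_v,\qquad x'\in\Delta,\qquad f(z')\le\varphi(x')+3h. \tag{5}
$$

**Algorithm A** (input $v$ and $\delta\in(0,1]$). Start with $h=1$ and $U=[-1,1]^n$.

1. While some $x\in U$ lies in no cell of scale $h$, construct and test $\Delta_h(x)$.
2. If all cells of scale $h$ are settled, return all records collected so far.
3. Otherwise, if $3h\le\delta$, return the witness of an unsettled cell of scale $h$.
4. Otherwise, intersect $U$ with the union of the unsettled cells of scale $h$, halve $h$, and go to step 1.

**Theorem 5.3 (Upper Bound).** *Algorithm A returns either a certificate for $v$ or a point $z\in K_v$ with $f(z)\le\varphi(x)+\delta$. In particular, it is a deterministic tester.*

*If some bundle $Z$ with $N$ records satisfies $f\ge\hat\varphi_Z-\delta$ on $K_v$, then the algorithm makes at most*
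$$
C\,m\,N^{\lceil n/2\rceil}\log^{n+3}(2m/\delta) \tag{6}
$$
*calls. For $v<v^*$ this holds with $N=N(v)$.*

*Proof.* **Correctness.** By (3), a cell contains the $\|\cdot\|_1$-ball of radius $h/(32n^3)$ about its center. So step 1 terminates. Every scale used satisfies $h>\delta/6$.

If the algorithm stops in step 2, every $x\in[-1,1]^n$ lies in a settled cell $\Delta$ of some scale. The returned bundle then satisfies $\check f(z)>\ell_\Delta(x)\ge\hat\varphi(x)$ for $z\in K_v$. If it stops in step 3, the claim follows from (5).

**A triangulation attached to $Z$.** Linear programming duality gives
$$
\hat\varphi_Z(x)=\min\Big\{\sum_l\lambda_lf_l+\Big\|x-\sum_l\lambda_lx_l\Big\|_1:\ \lambda\ge0,\ \sum_l\lambda_l=1\Big\}.
$$
For $x\in[-1,1]^n$ the norm is at most $3n$. Over this cube, the graph of $\hat\varphi_Z$ is therefore the lower boundary of the polytope spanned by the $(2n+1)N$ points
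$$(x_l,f_l),\qquad(x_l\pm3ne_i,\ f_l+3n).$$

Triangulate the boundary of this polytope by the upper bound theorem. Project the simplices lying in lower facets, and intersect the projections with the cube. Each intersection is defined by at most $3n+1$ inequalities, so it is a union of at most $C$ simplices. Thus the cube is a union of $S\le CN^k$ simplices $\Sigma$, on each of which $\hat\varphi_Z$ is affine.

**A packing bound.** Fix a scale $h$. Call two points *linked* if they can be labelled $x,x'$ so that $x'\in x+\frac12R_{18h}(x)$. We claim:

$(*)$ *At most $C$ centers of scale $h$ can be joined to a given point $o$ by at most two links.*

Put $R=R_{18h}(o)$. By Lemma 1.1, every such center $x$ satisfies $x\in o+10R$ and $R_{18h}(x)\supseteq R/16$. Hence $R_h(x)\supseteq R/288$. A new center lies outside all earlier cells of its scale. By (3), the difference of two such centers therefore lies outside $\kappa R$, where $\kappa=1/(288\cdot16n^3)$. The sets $x+\frac\kappa2R$ are disjoint and lie in $o+11R$. Comparing volumes proves $(*)$.

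**Witnesses in one simplex.** Let $z=(x,y)$ be a witness of scale $h$ with $x\in\Sigma$. If $x\pm u\in\Sigma$, then $u\in[-1,1]^n$ and
$$
\Phi(x,u)\le2\big(\hat\varphi_Z(x)-\varphi(x)\big)\le2\big(f(z)+\delta-\varphi(x)\big)\le18h. \tag{7}
$$

Put $\eta=h/(16n^2)$ and $\rho=1+1/(4n+4)$. Classify the points of $\Sigma$ as follows. First note the index of a largest barycentric coordinate. For each other coordinate, note which of the intervals
$$[0,\eta],\quad(\eta,\eta\rho],\quad(\eta\rho,\eta\rho^2],\quad\dots$$
contains it. There are at most $C\log^n(2/h)$ classes.

Let $x'$ be in the same class as $x$. Let $\lambda_i',\lambda_i$ be their coordinates with respect to the vertices $p_i$, numbered so that $\lambda_0$ is the noted largest coordinate. Then $\lambda_0\ge1/(n+1)$. Write
$$
x'-x=\sum_{i\ge1}(\lambda'_i-\lambda_i)(p_i-p_0)=u+w,
$$
where $w$ collects the terms with $\lambda_i\le\eta$.

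We have $\|w\|_1\le2n^2\eta=h/8$, so $4w\in R_h(x)$. In the remaining terms $4|\lambda_i'-\lambda_i|\le\lambda_i/(n+1)$. Hence $x\pm4u$ have nonnegative barycentric coordinates, and (7) gives $4u\in R_{18h}(x)$. By convexity, $2(x'-x)\in R_{18h}(x)$. So $x$ and $x'$ are linked.

**Counting.** By (3) and (5), the center of an unsettled cell is linked to the $x$-component of its witness. By $(*)$, each class therefore accounts for at most $C$ unsettled cells. So at most $CS\log^n(2/h)$ cells of scale $h$ are unsettled.

There are at most $C$ cells of scale $1$. A center of scale $h<1$ lies in an unsettled cell of scale $2h$, and by (3) it is linked to that cell's center. Applying $(*)$ again, there are at most $CS\log^n(2/h)$ cells of scale $h$.

There are at most $C\log(2/\delta)$ scales, and each cell costs at most $Cm\log^2(2m/\delta)$ calls. This proves (6). Finally, a certificate satisfies $f\ge\check f_Z>\hat\varphi_Z$ on $K_v$. □

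**Remark 5.4.** The count used only that the cube is a union of $S$ simplices, each carrying an affine majorant of $\varphi$ that is at most $f+\delta$ on the corresponding part of $K_v$. Hence (6) holds with $S$ in place of $N^k$. For every $n$, Algorithm A thus uses at most $C\log^{n+1}(2/\delta)$ times as many cells as the best simplicial branch and bound proof based on affine majorants.

The tolerance in Theorem 5.3 also allows us to solve (RBPP) when no level is given. Let $v_0$ and $v_1$ be the minimum and maximum of $F_U$ on $X\times Y$.

**Corollary 5.5.** *Suppose $\sigma=v^*-v_0>0$, $0<\delta\le1$ and $0<\varepsilon\le\sigma\delta/(8(n+m))$. One can find a point $z\in X\times Y$ with $f(z)\le\varphi(x)+\delta$, together with a dual solution of value at least $F_U(z)-\varepsilon$, using at most*
$$
Cm\,N(v^*-\varepsilon)^{\lceil n/2\rceil}\,\log^{n+3}(2m/\delta)\,\log\big(2+(v_1-v_0)/\varepsilon\big)
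$$
*calls.*

*Proof.* Let $Z$ be a smallest certificate for $v^*-\varepsilon$, and let $z\in K_{v^*+\varepsilon}$. Moving $z$ the fraction $2\varepsilon/\sigma$ of the way to a point of $K_{v_0}$ gives a point of $K_{v^*-\varepsilon}$. The function $f-\hat\varphi_Z$ is 2-Lipschitz for $\|\cdot\|_1$ on $H$. Its value at $z$ is therefore at least $-8(n+m)\varepsilon/\sigma\ge-\delta$. So (6) holds with $N=|Z|$ at all levels $v\le v^*+\varepsilon$.

For budgets $1,2,4,\dots$, bisect $[v_0-\varepsilon,v_1]$ until the interval has length at most $\varepsilon$. Run Algorithm A at $v_1$ and at each midpoint, interrupting a run when it exceeds the budget. A certified midpoint becomes the lower endpoint, and any other midpoint becomes the upper endpoint. The initial lower endpoint is certified by any bundle.

The final upper endpoint is at most $v^*+\varepsilon$, and its run did not return a certificate. Once the budget reaches (6), that run returns a point. Stop as soon as this happens. This point and the certificate for the lower endpoint have the required properties. Summing the budgets gives the bound. □

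## 6. Optimality of the exponent

We construct instances with about $M^k$ places where the bound might fail. About $M$ hidden cuts exclude all of them. Any single query, however, reveals something about only a bounded number of places and a bounded number of candidate sets of hidden cuts.

Put $r=8k+4$ and $s=r+2$.

**Lemma 6.1.** *Let $A\ge3$ and $T\le A^{2k}$ be positive integers. There are $p_1,\dots,p_T\in\{1,\dots,A\}^r$ with the following property. For any distinct indices $i_1,\dots,i_s$ and any numbers $d_1,\dots,d_s$, fewer than $s$ indices $j$ satisfy*
$$\langle p_{i_l},p_j\rangle=d_l\qquad(l=1,\dots,s).$$

*Proof.* Choose the points independently and uniformly. An affine subspace of dimension at most $r/2$ contains at most $A^{r/2}$ grid points.

Suppose $s$ of the points, listed in order, have an affine hull of dimension at most $r/2$. Then at least $s-(r/2+1)=s/2$ of them lie in the affine hull of their predecessors. For a given set of indices, this event has probability at most $2^sA^{-rs/4}$. The probability that it occurs for some set is at most
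$$(2TA^{-r/4})^s\le(2/A)^s<1.$$

So we may assume that any $s$ of the points have an affine hull of dimension greater than $r/2$. The displayed equations then have rank greater than $r/2$. Their solution set has dimension less than $r/2$, so it contains $p_j$ for fewer than $s$ indices. □

**Theorem 6.2 (Lower Bound).** *Let $m\ge(8k+5)^2+1$. For every sufficiently large perfect square $M$, there are a polyhedral convex $F_U$ and a tolerance $\delta\ge cM^{-2k-2}$ with the following property, where $X=[-1,1]^n$ and $v=0$. For every randomized tester there are a polyhedral $f\in\mathcal F$ and an oracle such that*
$$\gamma(0)>\delta,\qquad N(0)\le CM,$$
*and the tester makes at least $cM^{\lceil n/2\rceil}$ calls in expectation.*

*Proof.* We use $(r+1)^2+1$ follower variables, written $(t,y)$, where $t$ is a scalar and $y$ is a square matrix of order $r+1$. All functions are independent of any further follower variables. Let $M=A^2$ and $T=\binom Mk$.

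**The faces.** Consider the nodes $\tau_l=l/(2M)$ for $l=1,\dots,2M$, and the curve
$$x(\tau)=(\tau,\tau^2,\dots,\tau^{2k-1}),$$
with a zero coordinate appended if $n$ is even. Split the nodes into $M$ consecutive pairs. Let $J_1,\dots,J_T$ be the unions of $k$ pairs. Define affine functions $\ell_j$ of the first $2k-1$ coordinates by
$$
\tau^{2k}-\ell_j(x(\tau))=\prod_{\tau'\in J_j}(\tau-\tau').
$$
The product is nonnegative at every node, and $\|\nabla\ell_j\|_\infty\le4^k$.

Put $\varphi_0=\max_j\ell_j$, and let $(x_j,t_j)$ be the average of $(x(\tau),\tau^{2k})$ over $\tau\in J_j$. Then
$$\varphi_0(x(\tau_l))=\tau_l^{2k},\qquad\varphi_0(x_j)=t_j.$$

Let $\ell$ be any affine function with $\ell(x(\tau_l))\le\tau_l^{2k}$ for all $l$, and put $\mu=(2M)^{-2k}/(4k)$. We claim that
$$
t_j-\ell(x_j)\ge0\ \text{ for all } j,\qquad t_j-\ell(x_j)\ge\mu\ \text{ for all but at most one } j. \tag{8}
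$$
Indeed, $P(\tau)=\tau^{2k}-\ell(x(\tau))$ is monic of degree $2k$ and nonnegative at the nodes. Its average over $J_j$ is $t_j-\ell(x_j)$. If $j\ne j'$, choose $2k+1$ nodes in $J_j\cup J_{j'}$. The divided difference of $P$ at these nodes equals one, so
$$
1\le(2M)^{2k}\cdot2k\,\big(t_j-\ell(x_j)+t_{j'}-\ell(x_{j'})\big).
$$
This proves (8).

**The cuts.** Take $p_1,\dots,p_T$ from Lemma 6.1. For $1\le i,j\le T$ and $d\in\{1,\dots,rM\}$, put
$$
y_j=(1,p_j/A)(1,p_j/A)^{\top},\qquad b_{i,d}=e_0e_0^\top-s\,(-d,Ap_i)(-d,Ap_i)^\top,
$$
where $e_0=(1,0,\dots,0)$. Then
$$
\langle b_{i,d},y_j\rangle=1-s\big(\langle p_i,p_j\rangle-d\big)^2. \tag{9}
$$
Let $W=s(rM)^2$. The entries of $b_{i,d}$ are at most $W$ in absolute value, and the quantity (9) is at least $1-W$.

Let $V_0$ consist of $0$ and all averages $\frac1s(b_{i_1,d_1}+\dots+b_{i_s,d_s})$ with distinct $i_1,\dots,i_s$. This set has two properties.

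(a) For each $\xi\in V_0$, fewer than $s$ indices $j$ satisfy $\langle\xi,y_j\rangle>0$. Indeed, by (9) and integrality, positivity forces all $s$ equations of Lemma 6.1.

(b) For each matrix $y$, fewer than $s$ indices $i$ satisfy $\max_d\langle b_{i,d},y\rangle>\max_{\xi\in V_0}\langle\xi,y\rangle$. Otherwise an average of $s$ such matrices would belong to $V_0$ and exceed that maximum.

**The instances.** Put $\eta=\mu/W$ and $\delta=4^{-k}\eta/2$. For a finite set $V$ of matrices, let
$$
f_V(x,t,y)=4^{-k}\max\Big\{\varphi_0(x),\ t+\eta\max_{\xi\in V}\langle\xi,y\rangle\Big\}.
$$
Let $f_0$, $f_j^-$ and $f_i^+$ correspond, respectively, to
$$
V_0,\qquad V_j^-=\{\xi\in V_0:\langle\xi,y_j\rangle\le0\},\qquad V_i^+=V_0\cup\{b_{i,d}:1\le d\le rM\}.
$$
All these functions belong to $\mathcal F$.

Put $z_j=(x_j,t_j,y_j)\in H$, and let $F_U$ be the $\|\cdot\|_\infty$-distance to $\operatorname{conv}\{z_1,\dots,z_T\}$. This convex hull is then $K_0$.

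We have $f_j^-(z_j)=4^{-k}\varphi_0(x_j)$, so $z_j$ is feasible for the follower $f_j^-$. A tester must therefore reject every $f_j^-$.

**A short certificate for $f_i^+$.** First take the $2M$ records at the points $(x(\tau_l),-1,0)$. Their values are $4^{-k}\tau_l^{2k}$.

By Carathéodory's theorem, each $b_{i,d}$ is a convex combination of at most $(r+1)^2+1$ vertices of $\operatorname{conv}V_i^+$. For each vertex $\xi$ so used, choose a matrix $y$ with entries in $[-1,1]$ that exposes it. At $(x(\tau_1),1,y)$ the only active piece of $f_i^+$ is $4^{-k}(t+\eta\langle\xi,\cdot\rangle)$, so every oracle returns this cut. Add these records. The resulting bundle $Z$ has at most $CM$ records, and
$$
\check f_Z(x,t,y)\ge4^{-k}\big(t+\eta\langle b_{i,d},y\rangle\big)\quad\text{for all }d.
$$

Let $z=\sum_j\lambda_jz_j\in K_0$, and let $4^{-k}\ell$ attain the maximum in (1) at its $x$-component. Then (8) applies to $\ell$. Let $j_0$ be the exceptional index, or any index if there is none. Put $\theta=1-\lambda_{j_0}$ and $d=\langle p_i,p_{j_0}\rangle$. By (8) and (9),
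$$
4^k\big(\check f_Z(z)-\hat\varphi_Z(x)\big)\ge\mu\theta+\eta(1-W\theta)=\eta .
$$
Hence $N(0)\le CM$ and $\gamma(0)\ge2\delta$ for every $f_i^+$.

**The certificate cannot be found quickly.** Fix an oracle for $f_0$ that always returns the gradient of one of its active affine pieces. For the other functions, use oracles that give the same answer whenever it is valid.

An answer for $f_0$ remains valid for $f_j^-$ unless its piece has been deleted. By (a), this happens for fewer than $s$ indices $j$. By (b), the answer remains valid for $f_i^+$ except for fewer than $s$ indices $i$.

Let $B=\lfloor T/(100s)\rfloor$. For fixed random choices of the tester, the first $B$ answers for $f_0$ are thus shared by at least $99\%$ of the $f_j^-$ and at least $99\%$ of the $f_i^+$.

Let $\pi$ be the probability that the tester accepts $f_0$ within $B$ calls. Averaging over $j$ gives $\pi\le\frac13+\frac1{100}$. Averaging over $i$ then gives some $f_i^+$ that is accepted within $B$ calls with probability at most $\frac13+\frac2{100}$. This instance must be accepted with probability at least $\frac23$. So with probability greater than $0.3$, the tester makes more than $B\ge cM^k$ calls on it. □

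**Corollary 6.3.** *Fix $n$. Call a tester instance-optimal if, on every instance with $K_v\ne\emptyset$ and $\gamma(v)>\delta$, its expected number of calls is at most a fixed polynomial in $m$ and $\log(2/\delta)$ times the number made by any deterministic tester. An instance-optimal tester exists if and only if $n\le2$.*

*Proof.* By Theorem 3.3, the best deterministic tester for a given instance makes $N(v)$ calls. If $n\le2$, then $k=1$ and Theorem 5.3 applies. If $n\ge3$, Theorem 6.2 gives a ratio of at least $cM^{k-1}\ge cM$, with $m$ fixed and $\log(2/\delta)\le C\log M$. □

**Remark 6.4.** Convexity of $F_U$ cannot be weakened to the Lipschitz continuity allowed in [15]. In the proof of Theorem 6.2, let $k$ be any positive integer and take $\varphi_0=0$ and $(x_j,t_j)=(0,0)$. Let $F_U$ be the distance to the finite set $\{z_1,\dots,z_T\}$, and take all certificate records at $x=0$. Only the case $\theta=0$ occurs, so (8) is not needed. Thus, for non-convex leaders, no exponent depending only on $n$ is possible.

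## 7. Results and conclusion

For robust BLPPs with bounded variables, convex leader data and a fully convex Lipschitz follower, we obtained a necessary and sufficient condition for global optimality and a Mond-Weir type dual without a gap. The smallest dual solutions are the shortest proofs of lower bounds that first-order information permits.

For fixed $n$, the oracle cost of finding such a proof is at most its length raised to the power $\lceil n/2\rceil$, up to a factor $m$ and logarithmic factors in $m$ and the margin. This exponent is the best possible. With one or two leader variables, a single algorithm is nearly as good on each instance as one designed for that instance. With three or more, no algorithm has this property.

## 8. Future directions

The lower bound uses $O(n^2)$ follower variables, and we have not determined the best exponent when $m$ is smaller. The power of the logarithm in (6) has not been optimized. Our bounds count calls to a single follower oracle and do not measure arithmetic cost. Separate oracles for the lower-level constraints may allow shorter proofs, and the best exponent in that model remains open.
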